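# TIME SIGNAL CROSS-CORRELATION IN LINEAR TIME USING RANDOM COSINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a randomized algorithm that compares two arbitrary real time signals of length $N$ under all $N$ shifts using $\mathcal{O}(N\log(1/\varepsilon))$ arithmetic operations. It returns the Euclidean distance at every shift with relative error $\varepsilon$, up to a negligible additive term. It therefore also returns the whole normalized cross-correlation with error $\varepsilon$ in each entry. At any fixed accuracy, the peak cross-correlation and a nearly best alignment thus cost only a constant times one inner product, which is optimal. The cross-correlation kernel is obtained at a cost linear in the length and logarithmic in the energy. We assume no sparsity, noise model or finite alphabet. The analysis rests on writing the exponential of a cross-correlation as the mean of a random cosine in the shift variable.

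***Index Terms—*** Cross-correlation, Time Signal Alignment, Kernel Machines, Randomized Algorithms.

## 1. INTRODUCTION

Classifying, detecting or synchronizing time signals requires comparing recordings whose relative delay is unknown. For $\mathbf f,\mathbf g\in\mathbb R^N$, with indices modulo $N$, let $\mathbf g_{(s)}$ be the shifted signal with entries $g_{t+s}$. The *cross-correlation* and the *distance* at lag $s$ are

$$(\mathbf f\star\mathbf g)_s=\sum_t f_t\,g_{t+s},\qquad d(s)=\|\mathbf f-\mathbf g_{(s)}\|. \tag{1}$$

The best alignment maximizes the first and minimizes the second. For kernel machines, Wachman et al. [1] replace the maximum by a positive definite surrogate,

$$\mathcal K(\mathbf f,\mathbf g)=\frac1N\sum_s\exp\big(\gamma\,(\mathbf f\star\mathbf g)_s\big),\qquad\gamma>0. \tag{2}$$

The Fast Fourier Transform (FFT) [2] computes these quantities in $\mathcal O(N\log N)$ operations, whereas a comparison without alignment takes $\mathcal O(N)$. This gap is the starting point of Jiménez and Raj [3]. Their random convolutional features turn (2) into an inner product. However, each feature requires a full convolution, and the number of features in their guarantee is exponential in the signal energy. This leaves the question of whether alignment has to cost more than an inner product at all.

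For exact computation by circuits with bounded coefficients, $\Omega(N\log N)$ operations are necessary [4]. Faster methods exist for special inputs. The shift of a noisy copy of a *random code* can be found in $\mathcal O(N\sqrt{\log N})$ time, or $\mathcal O(N)$ at low noise [5], and in sublinear time for random binary codes with bit flips [6]. Specially *designed* waveforms accelerate the joint search over delay and frequency [7].

For *strings* on a word RAM, Boolean convolution has a linear-time randomized algorithm [8]. Closest to our result, Chan et al. [9] approximate the Hamming distance at all alignments in $\mathcal O(N/\varepsilon^2)$ time. The recent bound of $N+\varepsilon^{-2}$ for that problem [10] carries additional logarithmic factors. We know of no earlier linear bound for arbitrary real signals, whose energy may be concentrated in a few samples, in a few frequencies, or in neither. Plain sampling does not give one: a single lag needs few samples, but being right at all $N$ lags brings back the factor $\log N$.

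In this paper we remove that factor for all signals. The proof has two parts. The first reduces the comparison, in $\mathcal O(N)$ operations, to a short list of exceptional lags and a pair of signals with sparse spectra. The second compares that pair at all lags. It starts from a rough estimate, and then locates the few lags where the estimate needs correction without visiting the others.

Several ingredients are borrowed. The first part uses aliasing as in [5] [6], together with random progressions and decreasing thresholds from sparse Fourier algorithms [11] [12] [13]. Lemma 3 is a variant of those algorithms. The second part uses random cosines in the spirit of [14], a telescoping sum as in multilevel Monte Carlo [15], and block aggregation related to Valiant's correlation search [16]. Lemma 6 follows the level-set idea of Halász [17].

Section 2 describes the algorithm and states its guarantees. Section 3 gives applications, and Section 4 discusses limitations. The proofs are in the appendix.

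## 2. METHODS

We first introduce the two constructions behind the algorithm and then state the results.

**Notation:** Norms are Euclidean. We write $\zeta=e^{2\pi i/N}$ and $\hat h(\omega)=N^{-1/2}\sum_t h_t\zeta^{-\omega t}$. Intermediate signals may be complex. We set $\Lambda=\|\mathbf f\|+\|\mathbf g\|$ and $Q=\lceil N^{1/200}\rceil$. The constant $A\ge1$ is arbitrary, and implied constants may depend on it. The symbol $\tilde{\mathcal O}$ hides powers of $\log N$.

An *operation* is a real addition, subtraction, multiplication, division, square root or comparison, an array access, an arithmetic step on $\mathcal O(\log N)$-bit indices, or the draw of a random index. Roots of unity are available, as for the FFT. There is no floor function on reals, and samples are never packed into one number.

### 2.1. Folds and Random Cosines

**Definition.** The *fold* modulo $m$ of a finitely supported sequence $\mathbf x$ is $\mathbf x^{[m]}(u)=\sum_{t\equiv u\ (\mathrm{mod}\ m)}x_t$. A signal is folded as a sequence supported on $\{0,\dots,N-1\}$. The modulus $m$ need not divide $N$.

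Suppose now that $\mathbf f',\mathbf g'$ have spectra supported on a set $H$. Write $\overline{\hat f'(\omega)}\,\hat g'(\omega)=a_\omega z_\omega$ with $a_\omega\ge0$ and $|z_\omega|=1$. By Parseval's identity,

$$\|\mathbf f'-\mathbf g'_{(s)}\|^2=\sum_{\omega\in H}\big(|\hat f'(\omega)|-|\hat g'(\omega)|\big)^2+R(s),\qquad R(s)=\sum_{\omega\in H}a_\omega|1-z_\omega\zeta^{\omega s}|^2. \tag{3}$$

**Definition.** Let $\rho>0$. Independently for each $\omega\in H$, let $n_\omega$ be the difference of two independent Poisson variables of mean $a_\omega/\rho$. The *random cosine at scale $\rho$* is

$$X(s)=\mathrm{Re}\big(Z\zeta^{\Omega s}\big),\qquad Z=\prod_\omega z_\omega^{n_\omega},\quad \Omega=\sum_\omega n_\omega\,\omega .$$

For $|u|=1$ we have $\mathbb E\,u^{n_\omega}=\exp(-a_\omega|1-u|^2/\rho)$. Multiplying over $\omega$ gives

$$\mathbb E\,X(s)=\exp(-R(s)/\rho). \tag{4}$$

Up to normalization, the right side is a term of the kernel (2). A single draw serves all lags, and it has only one frequency.

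**Data:** Time signals $\mathbf f,\mathbf g$ of length $N$, accuracy $\varepsilon$
**Result:** Estimates $\tilde d(0),\dots,\tilde d(N-1)$

1. If $\varepsilon<N^{-c}$, for a small absolute constant $c>0$, use the FFT and stop.
2. Move the large Fourier coefficients of $\mathbf f,\mathbf g$ into $\mathbf f',\mathbf g'$, until the residuals are spectrally flat or negligible.
3. From random folds of the residuals, estimate their total energy $\nu$ and list the set $E$ of lags where they may be correlated.
4. Estimate $d(s)$ separately for each $s\in E$.
5. Using random cosines, compute estimates $\tilde P(s)$ of $\|\mathbf f'-\mathbf g'_{(s)}\|^2$ for all $s$.

**Return** the estimates of step 4 on $E$, and $\tilde d(s)=(\tilde P(s)+\nu)^{1/2}$ elsewhere.

**Algorithm 1:** Distances under all shifts

### 2.2. Theoretical Results

Our main result is the following.

**Theorem 1.** There is a randomized algorithm that, given any $\mathbf f,\mathbf g\in\mathbb R^N$ and $0<\varepsilon\le1/2$, performs $\mathcal O(N\log(1/\varepsilon))$ operations in expectation and satisfies

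$$\mathbb P\Big(\forall s,\ \ |\tilde d(s)-d(s)|\le\varepsilon\,d(s)+N^{-A}\Lambda\Big)\ge1-N^{-A}.$$

*Proof. (see appendix)*

For integer signals with entries of size $N^{\mathcal O(1)}$, every nonzero distance is at least 1. Taking $A$ large and rounding small estimates to zero then removes the additive term. The dependence on $N$ is optimal, since aligning a unit impulse at an unknown position requires reading $\Omega(N)$ samples.

Theorem 1 combines two results. The first covers steps 2–4, whose cost is linear even at polynomially small error.

**Theorem 2.** In $\mathcal O(N)$ expected operations one can compute a set $E$ of lags, a number $\nu\ge0$, and the Fourier coefficients of signals $\mathbf f',\mathbf g'$ with spectra supported on a set $H$, such that with probability $1-\mathcal O(1/Q)$:

1. $|H|=\tilde{\mathcal O}(N/Q^{10})$, and $\hat f',\hat g'$ are within distance $\Lambda/Q$ of the restrictions of $\hat f,\hat g$ to $H$.
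2. $|E|=\mathcal O(Q^{15})$, and the computation also gives $d(s)$ with relative error $1/Q$ for each $s\in E$.
3. For each $s\notin E$,

$$\Big|\big(\|\mathbf f'-\mathbf g'_{(s)}\|^2+\nu\big)^{1/2}-d(s)\Big|\le\mathcal O(1/Q)\,d(s)+N^{-A-1}\Lambda .$$

*Proof. (see appendix)*

The second covers step 5.

**Theorem 3.** Let $1/N\le\varepsilon\le1/2$. Let $\mathbf f',\mathbf g'$ have norms at most $2\Lambda$ and be given by Fourier coefficients supported on $H$. Put $P(s)=\|\mathbf f'-\mathbf g'_{(s)}\|^2$. Using

$$\mathcal O(N\log(1/\varepsilon))+(|H|+1)\,(\varepsilon^{-1}\log N)^{\mathcal O(1)}$$

expected operations, one can compute numbers $\tilde P(s)\ge0$ such that, with probability $1-\mathcal O(1/N)$, all $s$ satisfy $|\tilde P(s)-P(s)|\le\varepsilon P(s)+N^{-2A-2}\Lambda^2$.

*Proof. (see appendix)*

## 3. APPLICATIONS

The results below hold with probability at least $1-N^{-A}$, and operation counts are expectations.

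### 3.1. Results for the Cross-correlation and its Kernel

**Corollary 1.** Let $\mathbf f,\mathbf g\in\mathbb R^N$ and $0<\varepsilon\le1/2$.

1. All entries of $\mathbf f\star\mathbf g$, and hence its peak, can be computed within $\varepsilon\|\mathbf f\|\|\mathbf g\|$ in $\mathcal O(N\log(1/\varepsilon))$ operations.
2. $\mathcal K(\mathbf f,\mathbf g)$ can be computed with relative error $\varepsilon$ using $N$ exponentials and $\mathcal O\big(N\log\frac{2+\gamma\|\mathbf f\|\|\mathbf g\|}{\varepsilon}\big)$ operations.

Zero-padding extends Theorem 1 and Corollary 1 to the linear cross-correlation. Padding each axis to twice its length and flattening extends them to translations of zero-extended images and volumes.

### 3.2. Results for Broadband Templates

When one of the signals has no dominant frequencies, polynomially small error also comes at linear cost. The other signal remains arbitrary.

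**Corollary 2.** If $|\hat g(\omega)|^2\le N^{1/30}\|\mathbf g\|^2/N$ for all $\omega$, then all entries of $\mathbf f\star\mathbf g$ can be computed within $\mathcal O(N^{-1/200})\|\mathbf f\|\|\mathbf g\|$ in $\mathcal O(N)$ operations.

Table 1 places these bounds next to earlier ones. The features of [3] can be reused across many pairs of signals, while our costs are per pair.

**Table 1**. Cost of comparing two signals under an unknown shift.

| Method | Inputs | Output | Cost |
|---|---|---|---|
| FFT [2] | arbitrary | all lags, exact | $\mathcal O(N\log N)$ |
| Random features [3] | energy at most $C$ | kernel, additive error | $\mathcal O(e^{2\gamma C}\varepsilon^{-2}N\log N)$ |
| Aliasing [5] | random code, noisy copy | the shift | $\mathcal O(N)$ to $\mathcal O(N\sqrt{\log N})$ |
| Chan et al. [9] | strings, word RAM | all Hamming distances, relative error | $\mathcal O(N/\varepsilon^2)$ |
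| Theorem 1 | arbitrary | all Euclidean distances, relative error | $\mathcal O(N\log(1/\varepsilon))$ |

## 4. CONCLUSIONS

We showed that, at fixed accuracy, comparing two signals under every shift has the same order of cost as comparing them under one. The factor $\log N$ of the FFT is replaced by the number of bits of accuracy requested.

The result is asymptotic. The constants in our proof are very large, and we report no experiments. We count exact arithmetic operations. A floating-point version should replace Lemma 1 by the nonuniform FFT [18], and we have not analyzed its rounding errors. It remains open whether randomness and the factor $\log(1/\varepsilon)$ are needed, and whether the relative guarantee extends to sliding windows of a longer signal.

## 5. APPENDIX

We assume that $\Lambda>0$ and that $N$ is large, since bounded $N$ is handled directly.

It suffices to bound expected costs on the event that no subroutine fails. Suppose that this event has probability at least $1-p\ge3/4$ and that the expected cost restricted to it is at most $t$. Restart the procedure whenever it exceeds $4t$ operations. By Markov's inequality, each attempt finishes with probability at least $1/2$. The expected cost is then at most $8t$ and the error probability at most $2p$.

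### 5.1. Two Tools

A *$k$-term exponential sum* is a function $t\mapsto\sum_{j\le k}\alpha_j\beta_j^t$. The first lemma is standard.

**Lemma 1.** (a) Such a sum can be evaluated at $t=0,\dots,n-1$ in $\mathcal O(n\log 2k+k\log^22k)$ operations. (b) Its sums over $n$ consecutive blocks of length $b$ have the same cost plus $\mathcal O(k\log 2b)$. (c) For $w,\ell\le N$, a polynomial of degree less than $w$ can be evaluated at $\ell$ points in $\tilde{\mathcal O}(w+\ell)$ operations.

*Proof.* We use fast polynomial arithmetic [19, Ch. 8–10], which includes (c). For (a), add the fractions $\alpha_j/(1-\beta_jx)$ along a binary tree to get the generating function $U/V$, with $\deg U<k$, $\deg V\le k$ and $V(0)=1$. Compute $V^{-1}\bmod x^k$. The next $k$ values are the coefficients of $W=UV^{-1}\bmod x^k$. Replace $U$ by $(U-WV)/x^k$ and repeat, at cost $\mathcal O(k\log2k)$ each time. For (b), multiply $\alpha_j$ by $\sum_{l<b}\beta_j^l$ and replace $\beta_j$ by $\beta_j^b$. □

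**Lemma 2.** Let $\mathbf x$ be supported on an interval of at most $2N$ integers. Let $m$ be uniform in $\{M,\dots,2M-1\}$ and $B=\lceil2N/M\rceil$. Then $\|\mathbf x^{[m]}\|^2\le B\|\mathbf x\|^2$, and each $t$ in the interval satisfies

$$\mathbb E\,|\mathbf x^{[m]}(t)-x_t|^2\le B^2\|\mathbf x\|^2/M .$$

*Proof.* A residue class meets the interval in at most $B$ points. Cauchy–Schwarz gives the first claim, and bounds the squared error by $B\sum_{t'\ne t,\ m\mid t'-t}|x_{t'}|^2$. A nonzero difference $t'-t$ has at most $B$ divisors $m\ge M$, because the cofactor is at most $2N/M$. So $m$ divides it with probability at most $B/M$. □

### 5.2. Reduction to Sparse Spectra

**Lemma 3.** Let $\mathbf h$ be a stored signal minus a signal given by at most $N/Q$ Fourier coefficients. Given $\theta>0$ with $\|\mathbf h\|^2\le\theta^2N/Q^3$, we can compute in $\tilde{\mathcal O}(N/Q)$ expected operations the nonzero entries of a vector that, with probability at least $1-1/N$, is within $3\theta$ of $\hat h$ in every coordinate.

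*Proof.* Let $w=\lceil N/Q\rceil$. Draw a uniform $t_0\in\mathbb Z_N$ and an independent uniform unit $\sigma$ modulo $N$. Define

$$p(z)=\frac{\sqrt N}{w}\sum_{j<w}h_{t_0+\sigma j}\,z^j,\qquad v(\omega)=\zeta^{-\omega t_0}p(\zeta^{-\sigma\omega}).$$

Lemma 1(a) gives the coefficients of $p$ in $\tilde{\mathcal O}(N/Q)$ operations. With $D(u)=w^{-1}\sum_{j<w}\zeta^{uj}$, Fourier inversion gives

$$v(\omega)-\hat h(\omega)=\sum_{\Delta\ne0}\hat h(\omega+\Delta)\,\zeta^{\Delta t_0}D(\sigma\Delta).$$

If $\Delta$ has additive order $q$, then $\sigma\Delta$ is uniform on the $\varphi(q)$ elements of that order. Hence

$$\mathbb E|D(\sigma\Delta)|^2\le\frac2{\varphi(q)}\sum_{l\ge1}\min\Big\{1,\frac{q^2}{4w^2l^2}\Big\}\le\frac{2q}{w\,\varphi(q)}\le\frac{2(1+\log_2N)}{w}.$$

Averaging over $t_0$ removes the cross terms. Thus $\mathbb E|v(\omega)-\hat h(\omega)|^2=\mathcal O(\theta^2Q^{-2}\log N)$, and the error is at most $\theta$ with probability at least $9/10$.

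We now list all $\omega$ with $|v(\omega)|\ge\theta$. The function $u\mapsto|p(\zeta^{-u})|^2$ is an exponential sum with fewer than $2w$ terms, obtained by one polynomial product. Cover $\{0,\dots,N-1\}$ by blocks of length $Q$ and compute the block sums by Lemma 1(b). Evaluate $p$ by Lemma 1(c) on the blocks whose sum is at least $\theta^2$. By Parseval's identity,

$$\mathbb E\sum_{u<N}|p(\zeta^{-u})|^2=(N/w)\|\mathbf h\|^2\le\theta^2N/Q^2,$$

so these blocks contain $\mathcal O(N/Q)$ points in expectation.

Set the unlisted entries of $v$ to zero, which adds at most $\theta$ to each error. Repeat $\mathcal O(\log N)$ times and take coordinatewise medians of the real and imaginary parts, merging the lists by sorting. By the Chernoff and union bounds, all errors are at most $2\sqrt2\,\theta$ with probability at least $1-1/N$. □

**Lemma 4.** After $\mathcal O(N)$ operations of preprocessing, $d(s)^2$ can be estimated at any fixed lag $s$ with relative error $1/Q$, in $\tilde{\mathcal O}(N^{7/8})$ operations and with failure probability $\mathcal O(Q^2N^{-1/8})$.

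*Proof.* Draw $m$ as in Lemma 2 with $M=\lceil N^{7/8}\rceil$, so that $B=\mathcal O(N^{1/8})$. Store $\mathbf f^{[m]}$ and the running sums, along each residue class modulo $m$, of two consecutive periods of $\mathbf g$. The fold of $\mathbf h=\mathbf f-\mathbf g_{(s)}$ then costs $\mathcal O(m)$.

Let $U\subseteq\{0,\dots,N-1\}$ be the union of the $\lceil4BN^{1/4}\rceil$ classes on which $|\mathbf h^{[m]}|$ is largest. It has $\mathcal O(N^{1/2})$ elements. Our estimate is $\sum_{t\in U}h_t^2$ plus the average of $Nh_t^2\,\mathbf 1[t\notin U]$ over $M$ independent uniform positions $t$. It is exact if $\mathbf h=0$, so assume $\mathbf h\neq0$.

Call $t$ *heavy* if $|h_t|>N^{-1/8}\|\mathbf h\|$. There are at most $N^{1/4}$ heavy positions. By Lemma 2, the folding error at all of them is at most $\frac12N^{-1/8}\|\mathbf h\|$, except with probability $4N^{1/2}B^2/M=\mathcal O(N^{-1/8})$. Also by Lemma 2, at most $4BN^{1/4}$ classes have $|\mathbf h^{[m]}|\ge\frac12N^{-1/8}\|\mathbf h\|$. So, outside the exceptional event, $U$ contains every heavy position. Given such a $U$, the estimate is unbiased and its variance is at most

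$$\frac NM\sum_{t\notin U}h_t^4\le N^{-1/8}\|\mathbf h\|^4 .$$

Chebyshev's inequality completes the proof. □

*Proof of Theorem 2.* Put $T=N/Q^{10}$ and $J=\lceil(A+2)\log_2N\rceil$. Denote the residuals by $\mathbf x=\mathbf f-\mathbf f'$ and $\mathbf y=\mathbf g-\mathbf g'$, and let $\tau^2=\|\mathbf x\|^2+\|\mathbf y\|^2$. We maintain a threshold $\lambda$ such that

$$|\hat x|,|\hat y|\le\lambda\ \text{ everywhere},\qquad|\hat x|,|\hat y|\le\lambda/Q^2\ \text{ on }H. \tag{5}$$

Initially $H=\emptyset$, $\mathbf f'=\mathbf g'=0$ and $\lambda=\Lambda$.

*Refinement.* Suppose that $\tau^2\le2T\lambda^2$. Then Lemma 3 applies to both residuals with $\theta=\lambda/(6Q^2)$. Add to $H$ every frequency where either estimate exceeds $\lambda/4$ in modulus. A true coefficient at such a frequency is at least $\lambda/8$ in modulus, so at most $128T$ frequencies are added. Next, add the estimates to $\hat f',\hat g'$ on all of $H$. Now (5) holds with $\lambda/2$, and we halve $\lambda$. We refine at most $J$ times, so $|H|\le128TJ$.

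*Stopping rule.* Draw one modulus $m$ as in Lemma 2 with $M=\lceil N/Q\rceil$, so that $B\le2Q$. Fold $\mathbf f$ and $\mathbf g$ once, at cost $\mathcal O(N)$. Each class has $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ elements. On each of the two corresponding ranges of residues, the folds of $\mathbf f',\mathbf g'$ are $|H|$-term exponential sums. So before each refinement we can compute

$$\nu=\|\mathbf x^{[m]}\|^2+\|\mathbf y^{[m]}\|^2$$

in $\tilde{\mathcal O}(N/Q)$ operations. We stop if $\nu\ge T\lambda^2$, and refine otherwise.

To analyze this rule, consider an ideal run that uses the same random choices in Lemma 3 and refines, at most $J$ times, for as long as $\tau^2\le2T\lambda^2$. Its states are independent of $m$. All of them satisfy (5), except with probability $\mathcal O(J/N)$. Fix one such state.

Extend $\mathbf x,\mathbf y$ by zero outside $\{0,\dots,N-1\}$, and let $c_s=\sum_t\overline{x_t}\,y_{t+s}$ be their linear cross-correlation. Its fold $\mathbf c^{[m]}$ is the circular cross-correlation of $\mathbf x^{[m]}$ and $\mathbf y^{[m]}$. For every real $\xi$, Fourier inversion and (5) give

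$$\Big|\sum_tx_te^{-2\pi it\xi}\Big|\le\frac{\lambda}{\sqrt N}\sum_\omega\min\Big\{N,\frac1{2\,\mathrm{dist}(\xi-\omega/N,\mathbb Z)}\Big\}=\mathcal O(\lambda\sqrt N\log N).$$

Parseval's identity on the circle, followed by Lemma 2, yields

$$\|\mathbf c\|^2\le QN\lambda^2\tau^2,\qquad\mathbb E|\mathbf c^{[m]}(s)-c_s|^2=\mathcal O(Q^4\lambda^2\tau^2)\quad(|s|<N). \tag{6}$$

The same bounds hold for the autocorrelations of $\mathbf x$ and of $\mathbf y$. At lag 0 they show that

$$|\nu-\tau^2|\le\lambda\tau\sqrt T/Q, \tag{7}$$

except with probability $\mathcal O(Q^{16}/N)$.

If the state has $\tau^2\ge T\lambda^2/2$, then (6) also gives $\|\mathbf c\|^2\le2Q^{11}\tau^4$. At most $2Q^{13}$ lags then have $|c_s|\ge\tau^2/Q$. By (6) and a union bound over them,

$$|c_s|\ge\tau^2/Q\quad\Longrightarrow\quad|\mathbf c^{[m]}(s)|\ge\tau^2/(2Q), \tag{8}$$

except with probability $\mathcal O(Q^{29}/N)$.

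Assume from now on that (7), and (8) where it applies, hold at all states of the ideal run. This excludes probability $\mathcal O(JQ^{29}/N)$. By (7), $\nu<T\lambda^2$ implies $\tau^2\le2T\lambda^2$. Hence the actual run is an initial segment of the ideal one. Again by (7), $\nu\ge T\lambda^2$ implies

$$\tau^2\ge T\lambda^2/2,\qquad|\nu-\tau^2|\le2\tau^2/Q. \tag{9}$$

If all $J$ refinements take place, then $\|\mathbf x\|,\|\mathbf y\|\le\sqrt N\,2^{-J}\Lambda$, and the theorem holds with $E=\emptyset$ and $\nu=0$. So suppose that the rule stops the run, and thus that (9) holds.

*Exceptional lags.* Compute $\mathbf c^{[m]}$ by the FFT in $\tilde{\mathcal O}(N/Q)$ operations. Let $E$ consist of the residues modulo $N$ of all $s$ with $|s|<N$ and $|\mathbf c^{[m]}(s)|\ge\nu/(4Q)$. Since $\|\mathbf c^{[m]}\|^2\le4Q^{12}\tau^4$, only $\mathcal O(Q^{14})$ classes qualify. Each contains at most $B$ lags, so $|E|=\mathcal O(Q^{15})$.

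Apply Lemma 4, with fresh randomness, to all $s\in E$. This costs $\mathcal O(N)+\tilde{\mathcal O}(N^{0.95})$ and fails with probability $\mathcal O(Q^{17}N^{-1/8})=\mathcal O(1/Q)$. This proves item 2.

*Remaining lags.* By (5) and (9), the restrictions of $\hat x,\hat y$ to $H$ have norms at most

$$\sqrt{128TJ}\,\lambda/Q^2\le16\sqrt J\,\tau/Q^2\le\tau/(2Q). \tag{10}$$

Outside $H$, the spectra of the residuals equal those of $\mathbf f,\mathbf g$. Therefore $\tau^2\le\Lambda^2+\tau^2/(2Q^2)$, so $\tau\le2\Lambda$, and item 1 follows.

For $s\notin E$ with $0\le s<N$, write $\mathbf f-\mathbf g_{(s)}=\mathbf u+\mathbf r$, where $\mathbf u=\mathbf f'-\mathbf g'_{(s)}$ and $\mathbf r=\mathbf x-\mathbf y_{(s)}$. By (8) and (9), both $|c_s|$ and $|c_{s-N}|$ are less than $\tau^2/Q$. Hence

$$\big|\|\mathbf r\|^2-\tau^2\big|\le2|c_s+c_{s-N}|\le4\tau^2/Q .$$

The spectrum of $\mathbf u$ lies in $H$, so (10) gives $2|\langle\mathbf u,\mathbf r\rangle|\le2\|\mathbf u\|\tau/Q\le(\|\mathbf u\|^2+\tau^2)/Q$. Thus $d(s)^2$ is within a factor $1\pm5/Q$ of $\|\mathbf u\|^2+\tau^2$. Together with (9), this proves item 3. □

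### 5.3. Evaluation at All Lags

A union bound over the lags calls for at least logarithmically many cosines. The next lemma shows that most of them need not be evaluated at most lags.

**Lemma 5.** Let $F(t)=\mathbb E\,\mathrm{Re}(\alpha\beta^t)$, where $(\alpha,\beta)$ is random, $|\alpha|=1$ and $\beta$ is a power of $\zeta$. Let $n\le N$, $S\subseteq\{0,\dots,n-1\}$, and let $k\ge256$ be an integer. From at most $2k\ln N$ independent draws we can estimate $F$ within $13k^{-1/8}$ on all of $S$, with probability at least $1-N^{-2}$. The expected number of operations is

$$\mathcal O\big(\min\{|S|k,\ n\log k\}+nk^{-1/3}+(k\log N)^3\big).$$

*Proof.* Let $k_i=2^ik$, and let $I$ be the first index with $k_I\ge k\ln N$. Let $p_i$ be the average of the first $k_i$ cosines, and put $q_i=p_i-p_{i-1}$. Then $p_I=p_0+\sum_{i=1}^Iq_i$. By Hoeffding's inequality, $|p_I-F|\le k^{-1/8}$ on $S$, except with probability $2N\exp(-k^{3/4}\ln N/2)\le N^{-2}$.

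Evaluate $p_0$ on $S$, either directly or by Lemma 1(a), whichever is cheaper. Direct evaluation uses a table of the powers of $\zeta$. This table and a working array of length $N$ are set up once for the whole algorithm.

For $1\le i\le I$, cover $\{0,\dots,n-1\}$ by blocks of length $b_i=\lfloor\sqrt{k_i}\rfloor$. The function $q_i^2$ is an exponential sum with at most $4k_i^2$ terms. By Lemma 1(b), its block sums cost $\mathcal O((n/b_i)\log k_i+k_i^3)$. *Flag* the blocks whose sum exceeds $k_i^{-1/4}$. On flagged blocks, evaluate $q_i$ directly and add it to the estimates. On other blocks, omit it.

Since $q_i^2\ge0$, every omitted value satisfies $|q_i(t)|\le k_i^{-1/8}$. The total omitted at any point is therefore at most $k^{-1/8}/(2^{1/8}-1)\le12k^{-1/8}$. This bound holds for every outcome of the draws.

It remains to bound the work on flagged blocks. Each $q_i(t)$ has mean zero and is a sum of $k_i$ independent terms of modulus at most $1/k_i$. A flagged block contains a point with $q_i(t)^2>k_i^{-3/4}$. By Hoeffding's inequality, a given block is flagged with probability at most $2b_i\exp(-k_i^{1/4}/2)$. Evaluating it costs $\mathcal O(b_ik_i)$, so the expected work on flagged blocks at level $i$ is $\mathcal O(n/k_i+1)$. Summing all costs over $i$ proves the bound. □

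Small distances require small scales $\rho$. We show that the lags needing them are either rare or confined to a smaller coset of a subgroup of $\mathbb Z_N$.

**Lemma 6.** Let $\mathcal C\subseteq\mathbb Z_N$ be a coset of size $n$, and let $\mu$ be the mean on $\mathcal C$ of the function $R$ in (3).

(a) $R\le9\mu$ on $\mathcal C$.

(b) Suppose that $\mu>0$, that $\emptyset\ne S\subseteq\mathcal C$ lies in no smaller coset, and that $R\le\rho$ on $S$. Then $|S|\le7n\sqrt{\rho/\mu}$.

*Proof.* Put $r=\sqrt R$. Unit complex numbers satisfy $|1-u_1u_2\overline{u_3}|\le\sum_j|1-u_j|$. Minkowski's inequality then gives

$$r(s+t-t')\le r(s)+r(t)+r(t'). \tag{11}$$

For (a), write $s=(s-t+t')+t-t'$ and average (11) over independent uniform $t,t'\in\mathcal C$. This gives $r(s)\le3\sqrt\mu$.

For (b), join two points of $\mathcal C$ when their difference lies in $S-S$. The graph is connected, and each closed neighborhood has at least $|S|$ points. Every third vertex of a shortest path contributes a disjoint closed neighborhood, so the diameter is at most $3n/|S|$. By (11), $r$ increases by at most $2\sqrt\rho$ along an edge. Starting from a point of $S$, we get $\sqrt\mu\le\max_{\mathcal C}r\le(1+6n/|S|)\sqrt\rho\le7n\sqrt\rho/|S|$. □

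*Proof of Theorem 3.* By (3), it suffices to estimate $R$.

*One stage.* Parametrize a coset of size $n$ as $s=s_0+(N/n)t$, $0\le t<n$. Suppose that $R\le\rho$ on a subset $S$. By (4), Lemma 5 with parameter $k$ estimates $e^{-R/\rho}\in[1/3,1]$ on $S$. Clip the estimates to this interval. Compute their logarithms within $k^{-1/8}$ using $\mathcal O(\log k)$ terms of the Taylor series at 1, and multiply by $-\rho$. This stays within the cost of Lemma 5. The logarithm is 3-Lipschitz on the interval, so the resulting estimates satisfy

$$|\tilde R-R|\le40\,k^{-1/8}\rho\quad\text{on }S. \tag{12}$$

*One coset.* Start with $\mathcal C=\mathbb Z_N$. The mean $\mu$ costs $\mathcal O(|H|+1)$ operations, because $\zeta^{\omega s}$ averages over $\mathcal C$ to $\zeta^{\omega s_0}$ if $n\mid\omega$ and to 0 otherwise. Put $\kappa=\lceil640/\varepsilon\rceil^8$, and define

$$\rho_0=9\mu,\quad k^{(0)}=\kappa^{17},\qquad\rho_j=\frac{9\mu}{4^j\kappa^2},\quad k^{(j)}=\kappa j^6\quad(j\ge1).$$

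We keep a set $S_j$ of unresolved lags on which $R\le\rho_j$. By Lemma 6(a), we may take $S_0=\mathcal C$. Before stage $j$ we make three checks, in this order.

1. If $S_j$ is empty, we finish.
2. If $\rho_j\le N^{-2A-2}\Lambda^2$, we assign the estimate 0 on $S_j$ and finish.
3. If the smallest coset containing $S_j$ is smaller than $\mathcal C$, we restart from stage 0 on that coset. A running greatest common divisor finds it in $\mathcal O(|S_j|+\log N)$ operations.

Otherwise we run a stage on $S_j$ with parameters $\rho_j$ and $k^{(j)}$. For every $j\ge0$, the error (12) is at most $\varepsilon\rho_{j+1}/4$. If $\tilde R(s)\ge\rho_{j+1}/2$, then $R(s)\ge\rho_{j+1}/4$, so the relative error is at most $\varepsilon$ and we accept the estimate. The other lags satisfy $R\le\rho_{j+1}$ and form $S_{j+1}$. Every lag thus receives an estimate of the required accuracy.

*Cost.* Whenever a stage $j\ge1$ is run, Lemma 6(b) gives

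$$1\le|S_j|\le21\,n\,2^{-j}/\kappa .$$

So each coset has $\mathcal O(\log N)$ stages. The first two terms in the cost of Lemma 5 add up, over these stages, to

$$\mathcal O\Big(n\log\kappa+\sum_{j\ge1}\big(nj^62^{-j}+nj^{-2}\big)\Big)=\mathcal O(n\log(1/\varepsilon)).$$

Each new coset has at most half the size of the previous one. The total is therefore $\mathcal O(N\log(1/\varepsilon))$, over $\mathcal O(\log^2N)$ stages.

The remaining terms of Lemma 5 and the number of cosines drawn are $(\varepsilon^{-1}\log N)^{\mathcal O(1)}$ in total. By check 2, all Poisson means are at most $N^{\mathcal O(1)}$. Such a variable can be generated, within any inverse polynomial total variation distance, in $(\log N)^{\mathcal O(1)}$ operations by the standard methods of [20, Ch. X]. With repeated squaring, one cosine therefore costs $\tilde{\mathcal O}(|H|+1)$. A union bound over stages and draws gives failure probability $\mathcal O(1/N)$. □

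### 5.4. Main Theorem and Corollaries

*Proof of Theorem 1.* If $\varepsilon<N^{-c}$, the FFT is exact and already meets the cost bound. Otherwise apply Theorem 2, and then Theorem 3 with accuracy $\varepsilon/2$. Item 1 of Theorem 2 supplies the required norm bound. For a small enough $c$, we have $1/Q=o(\varepsilon)$ and $(|H|+1)(\varepsilon^{-1}\log N)^{\mathcal O(1)}=o(N)$. For $s\notin E$,

$$\big|(\tilde P(s)+\nu)^{1/2}-(P(s)+\nu)^{1/2}\big|\le\tfrac\varepsilon2(P(s)+\nu)^{1/2}+N^{-A-1}\Lambda .$$

With items 2 and 3 of Theorem 2, this gives the claimed accuracy at all lags, except with probability $p=\mathcal O(1/Q)$. Take the median at each lag of an odd number $\ell$ of independent runs. This fails with probability at most $2^\ell p^{\ell/2}$, which is below $N^{-A}$ for some $\ell=\mathcal O(A)$. □

*Proof of Corollary 1.* The case of a zero signal is trivial. For item 1, scale both signals to unit norm, so that $(\mathbf f\star\mathbf g)_s=1-d(s)^2/2$ and $d(s)\le2$. If $\varepsilon<8/N$, use the FFT. Otherwise apply Theorem 1 with accuracy $\varepsilon/8$ and clip the estimates to $[0,2]$. Each distance has error at most $\varepsilon/2$, so each correlation has error at most $\varepsilon$.

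For item 2, use item 1 to compute the correlations of the original signals within $\varepsilon/(2\gamma)$. Each term of (2) then changes by a factor between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. □

*Proof of Corollary 2.* Scale both signals to unit norm and apply Theorem 2. Item 1 gives $\|\mathbf g'\|\le(|H|N^{1/30-1})^{1/2}+2/Q=\mathcal O(1/Q)$. By item 3, every $d(s)$ with $s\notin E$ is within $\mathcal O(1/Q)$ of the single number $(\|\mathbf f'\|^2+\nu)^{1/2}$. Item 2 covers the other lags. Convert distances to correlations and take medians as above. □
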